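# A sharp trade-off between marginal and conditional matching noise for covariate hot decks, and a hot deck that avoids it

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conti, Marella and Scanu compare imputation procedures by two Kolmogorov–Smirnov criteria, one for the marginal distribution of the imputed file and one for the conditional distribution of each record. We ask whether the two conflict, for files of proportional sizes, one covariate with a positive Lipschitz density on a compact interval, and smooth conditional distributions. Consider hot decks whose selection probabilities depend only on the covariates. In a smooth regression model with independent errors, where the regression value has a density, conditional noise at most $R/n^2$ with $n$ donors forces a relative excess of order $R^{-2/3}$ over the nonparametric minimax marginal noise. This exponent is sharp. The conflict disappears when selection may depend on the donors' responses. Moving at most $n^{3/4}$ recipients to their second nearest donor attains the minimax marginal constant and changes the conditional noise of distance hot deck by $o(n^{-2})$.

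*Key words:* statistical matching, matching noise, hot deck, balanced imputation, convex order.

## 1 Introduction

Consider two independent files of i.i.d. records from the law $P$ of a pair $(X,Z)$ with a density. The donor file B holds $n$ complete records $(X_b,Z_b)$. The recipient file A holds $n_A$ records $(X_a,Z_a)$, of which only $\mathbf x^A=(X_a)$ is observed. Throughout, $\lambda_n=n_A/n\to\lambda\in(0,\infty)$. An imputation procedure produces values $\widetilde Z_a$ from the observed data and auxiliary randomness.

Write $F(z|x)$ for the conditional distribution function (d.f.) of $Z$, and $F_A$, $\widetilde F$ for the empirical d.f.s of the missing and the imputed values. The *marginal* and *conditional matching noise* are

$$M_n=E\sup_z|\widetilde F(z)-F_A(z)|,\qquad N_n=E\,\frac1{n_A}\sum_a\sup_z\big|\Pr(\widetilde Z_a\le z\,|\,\mathbf x^A)-F(z|X_a)\big|. \tag{1}$$

These are criteria (26) and (27) of Conti, Marella and Scanu [7], with expectations in place of Monte Carlo averages, and averaged over the recipient file.

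The theory in [7] and [12] shows that several procedures are asymptotically free of noise. In the simulations of [7], however, the two criteria rank them differently. Regression plus a random residual does best on the first, while distance hot deck is among the best on the second. This raises two questions: how small can $M_n$ be, and must a small $M_n$ be paid for in $N_n$?

We use two assumptions.

**(A)** $X$ has a Lipschitz density $p$ on $[0,1]$, bounded away from zero. For every measurable $g$ with $|g|\le1$, the function $x\mapsto E[g(Z)|X=x]$ has three derivatives, bounded by a constant $L$.

**(B)** $Z=m(X)+\epsilon$, where $m\in C^3[0,1]$ and $m(X)$ has a density. The error $\epsilon$ is independent of $X$, and its density $f$ has three integrable derivatives.

Let $G$ be the centred Gaussian process with covariance $E[F(s\wedge t|X)-F(s|X)F(t|X)]$, and put

$$\kappa=E\sup_z|G(z)|>0,\qquad \kappa_*=\kappa\sqrt{1+\lambda}.$$

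The local minimax lower bound for $\sqrt{n_A}M_n$ in the nonparametric model is $\kappa_*$ (Proposition 1). This is a routine consequence of efficiency theory, and serves as the benchmark. The main results are as follows.

1. Under (A) and (B), a hot deck with selection probabilities depending only on the covariates, and with $N_n\le R/n^2$, has $\liminf\sqrt{n_A}M_n\ge\kappa_*+cR^{-2/3}$ for $R\ge1$. So no such hot deck attains $\kappa_*$ and keeps the order $n^{-2}$ of distance hot deck (Proposition 3).
2. Under (A), for all large $R$, some hot deck of this kind has excess at most $CR^{-2/3}$ (Proposition 4).
3. Under (A), a modification of distance hot deck that uses the donors' responses attains $\kappa_*$, and changes $N_n$ by only $o(n^{-2})$ (Proposition 5).

Efficiency with missing responses has a long literature: see [8] for means and [6] for kernel estimators of a d.f. Abadie and Imbens [1] showed that matching with a fixed number of neighbours is inefficient for a mean, and obtained the order of its bias. Efficiency is recovered when the number of neighbours diverges [11]. Balanced imputation [5], [9] reduces the variance due to the random draws, and calibrated imputation [4] adjusts preliminary imputations to meet given constraints. Our constructions borrow these last two ideas.

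The closest results on trade-offs are those of Armstrong and Kolesár [3] and Kallus [10]. They weigh the variance of an estimated mean against its worst-case bias over a function class, given the design. Proposition 3 concerns instead the distribution of individual imputations, averaged over donor files. It holds at a single law, which the procedure may know. We know of no earlier bound of this kind.

Section 2 describes the procedures, and Section 3 gives the benchmark. Section 4 proves the trade-off and Section 5 removes it. Section 6 returns to the simulation study of [7].

## 2 Imputation procedures

### 2.1 Covariate hot decks

A hot deck sets $\widetilde Z_a=Z_{b(a)}$ for some donor $b(a)$. We call it a *covariate hot deck* if the probabilities

$$\pi_{ab}=\Pr(b(a)=b\mid\text{observed data})$$

depend only on the covariates of the two files. The joint law of the labels $b(a)$ may depend on the donors' responses in any way. The class contains distance hot deck (each recipient takes its nearest donor), kNN random hot deck, constrained matching on $X$, and their balanced versions. The *load* of donor $b$ is $K_b=\sum_a\pi_{ab}$, so that $\sum_bK_b=n_A$.

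### 2.2 Independent draws from an estimated conditional distribution

Here the $\widetilde Z_a$ are independent given the data, with d.f.s $Q_a$ such that

$$\frac1{n_A}\sum_a\sup_z|Q_a(z)-F(z|X_a)|\to0\quad\text{in probability}. \tag{2}$$

Under (B), this covers the regression plus random residual methods of [7], whenever the regression estimator and the empirical d.f. of the residuals are consistent.

### 2.3 Tilted distance hot deck

Let $q=\lfloor n^{1/8}\rfloor$. Divide $[0,1]$ into $q$ equal *strata*, and each stratum into $q^5$ equal *cells*.

1. In each cell, call the first recipient lying in its middle third the *pivot*. The nearest and second nearest donors of a pivot $a$ are *reserved*, and their responses are denoted by $Z'_a$ and $Z''_a$. If a cell has no pivot, or a reserved donor lies outside the cell of its pivot, use distance hot deck and stop.
2. Compute the loads $K_b$ of distance hot deck. In each cell, regress $K_b$ on $(1,X_b,X_b^2)$ by least squares over the unreserved donors. Let $e_b$ be the residuals, with $e_b=0$ for reserved donors.
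3. In each stratum, sort the pivots by $Z'_a$ and cut them into $q^2$ consecutive groups of size $q^3$. Cut the real line at the maxima of all groups but the last, obtaining intervals $\mathcal B_1,\dots,\mathcal B_{q^2}$, closed on the right. Put
$$T_j=\sum_{b\text{ in the stratum}}e_b\,I(Z_b\in\mathcal B_j).$$
4. Independently, give each pivot of group $j$ the value $Z''_a$ with probability $1/2+T_j/q^3$, truncated to $[0,1]$, and otherwise the value $Z'_a$. Every other recipient takes its nearest donor.

The number $T_j$ measures how much distance hot deck overuses the values in $\mathcal B_j$, and the pivots cancel this excess. Step 2 makes the mean of $T_j$ very small, so the correction barely affects the distribution of any one record.

## 3 Lower bounds for the marginal noise

Constants $c,C>0$ may change from line to line, and depend only on $P$ and $\lambda$. We write $E_X$ for expectation given the covariates of both files.

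For a record $i$ of either file, let $\xi_i(z)=I(Z_i\le z)-F(z|X_i)$. These functions are differences of two bounded families that are monotone in $z$. They therefore form a uniformly Donsker class [16, Section 2.8], with limit $G$ under $P$. If the weights $w_i$ depend only on the covariates, symmetrization and Doob's inequality give

$$E_X\sup_z\Big|\sum_iw_i\xi_i(z)\Big|^2\le16\sum_iw_i^2. \tag{3}$$

On a finite grid $t=(t_1,\dots,t_l)$ we regard $\xi_i$ as a vector, with maximum norm $|\cdot|$. Its conditional covariance matrix is $\Sigma(X_i)$. Put $\Gamma=E\Sigma(X)$ and let $G_t\sim N(0,\Gamma)$. Then $\sup_tE|G_t|=\kappa$.

Two standard facts will be used repeatedly.

- For a sum of $O(n)$ independent centred vectors, each of size $O(n^{-1/2})$, expectations of 1-Lipschitz functions are uniformly within $o(1)$ of those for a Gaussian vector with the same covariance.
- The expected norm of a centred Gaussian vector is continuous and nondecreasing in its covariance matrix, and is not reduced by a shift.

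Let $\mathcal U_n(r)$ be the set of laws $P'$ with the same $X$-marginal as $P$ and with $|dP'/dP-1|\le r/\sqrt n$.

**Proposition 1** *For every $P$ with a density and every imputation procedure,*

$$\lim_{r\to\infty}\liminf_{n\to\infty}\sup_{P'\in\mathcal U_n(r)}\sqrt{n_A}\,M_n(P')\ge\kappa_*.$$

**Proof** Fix a grid. For small $\theta$ in the range of $\Gamma$, let $P_\theta$ have density $1+\theta^\top\xi$ with respect to $P$. This model leaves the law of $X$ unchanged. It is differentiable in quadratic mean at $0$, with information $\Gamma$. Define the vector $T$ by

$$\sqrt{n_A}\,(\widetilde F-F_A)(t)=\sqrt\lambda\,T-n_A^{-1/2}\sum_a\xi_a .$$

Then $T$ does not involve the missing values, so it is a randomized statistic of the donor file.

Take $\theta=\eta/\sqrt n$. Given the data and the imputations, $n_A^{-1/2}\sum_a\xi_a$ has mean $\sqrt\lambda\,\Gamma\eta+o_P(1)$ and covariance $\Gamma+o_P(1)$, with bounded remainders. Hence

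$$\sqrt{n_A}M_n(P_\theta)\ge E\,\ell(T-\Gamma\eta)-o(1),\qquad \ell(y)=E|\sqrt\lambda\,y-G_t|.$$

The loss $\ell$ is convex and symmetric. By the local asymptotic minimax theorem [15, Theorem 8.11], applied to the parameter $\Gamma\theta$,

$$\sup_{I\text{ finite}}\ \liminf_n\ \max_{\eta\in I}E\,\ell(T-\Gamma\eta)\ge\int\ell\,dN(0,\Gamma)=\sqrt{1+\lambda}\,E|G_t|.$$

Now refine the grid. ∎

**Proposition 2** *For every $P$ with a density, the procedures of Section 2.2 satisfy $\liminf\sqrt{n_A}M_n\ge\sqrt2\,\kappa$.*

**Proof** Given the data, $\sqrt{n_A}(\widetilde F-F_A)(t)$ is a fixed vector plus a sum of independent centred vectors. By (2), its covariance tends to $2\Gamma$ in probability. The lower limit is therefore at least $\sqrt2\,E|G_t|$ for every grid. ∎

## 4 Evaluation of the matching noise for covariate hot decks

For a covariate hot deck,

$$\Pr(\widetilde Z_a\le z\,|\,\mathbf x^A)=E[F(z|X_{b(a)})\,|\,\mathbf x^A].$$

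The conditional noise is thus governed by the displacement from recipient to donor.

**Lemma 1** *Fix $x$, let $x+D$ be a random point of $[0,1]$, and put $\delta=\sup_z|EF(z|x+D)-F(z|x)|$.*

*(i) Under (A), $\delta\le L(|ED|+ED^2)$.*

*(ii) Under (B), $\Delta=m(x+D)-m(x)$ satisfies $|E\Delta|+E\Delta^2\le C\delta$.*

*(iii) Under (A), if $x+D$ is the nearest or the second nearest donor of $x$, then*

$$\delta\le Cn^{-2}+Cn^{-1}e^{-cn\min(x,1-x)}.$$

**Proof** Part (i) is Taylor's formula.

In (ii), $\delta$ is the Kolmogorov distance between $\epsilon$ and $\epsilon+\Delta$, with $\Delta$ independent of $\epsilon$. Hence

$$\delta\int|f'|\ge Ef(\epsilon)-Ef(\epsilon+\Delta)=\tfrac12E\|f-f(\cdot+\Delta)\|_2^2\ge cE\Delta^2 .$$

The last step follows from Plancherel's identity, since $\Delta$ is bounded. Expanding the d.f. of $\epsilon$ at a point $z_0$ with $f(z_0)>0$ then gives $f(z_0)|E\Delta|\le\delta+CE\Delta^2$.

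In (iii), $\Pr(|D|>u)\le Ce^{-cnu}$. Given $|D|=u<\min(x,1-x)$, the displacement is positive with probability $p(x+u)/\{p(x+u)+p(x-u)\}=1/2+O(u)$. Thus

$$|ED|\le CED^2+E\big[|D|\,I(|D|\ge\min(x,1-x))\big],$$

and (i) applies. ∎

By (iii), the conditional noise $N_n^{\rm dist}$ of distance hot deck is $O(n^{-2})$ under (A). If (B) also holds, it is exactly of this order: apply (ii) on an interval where $m'$ is bounded away from zero.

### 4.1 The lower bound

**Proposition 3** *Assume (A) and (B). There is $c>0$ such that, for every $R\ge1$, every covariate hot deck with $\limsup n^2N_n\le R$ satisfies*

$$\liminf_{n\to\infty}\sqrt{n_A}\,M_n\ge\kappa_*+cR^{-2/3}. \tag{4}$$

The idea is that a hot deck with small conditional noise passes the random clustering of the recipients on to the loads. To handle arbitrary loads, we bound $M_n$ below by an expression that is linear in them.

**Proof** Put $Y=m(X)$, with density $p_Y$ and range $\mathcal Y$. Since $m$ is Lipschitz and $p$ is bounded below, $p_Y\ge c$ almost everywhere on $\mathcal Y$. Fix a grid. Under (B), $\Sigma$ is a uniformly continuous function of $y=m(x)$, and we write it as $\Sigma(y)$. The constants $c,C$ below do not depend on the grid or on the parameters $\tau,k,u$ introduced next. The remainder terms may do so.

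*Step 1: a weight function.* Let $V$ be the gradient of the convex function

$$s\mapsto\tau^{-1}\log\sum_{r=1}^l(e^{\tau s_r}+e^{-\tau s_r}).$$

Then $V$ is odd and has bounded derivatives. Moreover $\|V\|_1\le1$ and $\langle s,V(s)\rangle\ge|s|-\tau^{-1}\log(2l)$. Define

$$H=E\nabla V(G_t),\qquad\gamma(y)=\operatorname{tr}(H\Sigma(y))\ge0.$$

Gaussian integration by parts gives $\kappa':=E\gamma(Y)=E\langle G_t,V(G_t)\rangle$. By the choice of the grid and of $\tau$, $\kappa'$ can be made arbitrarily close to $\kappa$. We assume $\kappa'\ge\kappa/2$.

For a Borel set $\mathcal S$, write $G_t=G_1+G_2$ with independent centred Gaussian terms, where $G_1$ has covariance $E[\Sigma(Y)I(Y\in\mathcal S)]$. By the law of total variance, $E[\Sigma(Y)|Y\in\mathcal S]$ is dominated by the covariance of a Brownian bridge at the points $\Pr(Z\le t_r|Y\in\mathcal S)$. The expected supremum norm of a bridge is less than one. Hence

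$$E[\gamma(Y)I(Y\in\mathcal S)]=E\langle G_1,V(G_t)\rangle\le E|G_1|\le\Pr(Y\in\mathcal S)^{1/2}. \tag{5}$$

Put $\gamma_0=16/\kappa^2$, $\chi=\min(1,\gamma_0/\gamma)$ and $g=\chi\gamma=\min(\gamma,\gamma_0)$. By (5) and Markov's inequality, $E[\gamma I(\gamma>\gamma_0)]\le\kappa/4$, so $Eg(Y)\ge\kappa/4$. For any $p_0$,

$$Eg(Y)\le p_0\int_{\mathcal Y}g+\gamma_0\Pr(p_Y(Y)>p_0).$$

Taking $p_0$ large, we obtain

$$0\le g\le\gamma_0,\qquad\int_{\mathcal Y}g(y)\,dy\ge c. \tag{6}$$

*Step 2: a function that follows the recipients.* The device of building a test function from the fluctuations of the sample comes from optimal matching [2]. Fix a smooth nonzero $\rho$ supported in $(0,1)$, with $|\rho|\le1$ and $\int\rho=0$. For a fixed $k\ge1$ let $h=k/n$, and define

$$U_j=\sum_a\rho(Y_a/h-j),\qquad\varphi(y)=\sum_{j\in\mathbb Z}\operatorname{sign}(U_j)\,\rho(y/h-j),$$

with $\operatorname{sign}(0)=1$. The function $\varphi$ depends only on $\mathbf x^A$. For every integrable $w$, uniformly in the signs,

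$$\int\varphi w\to0,\qquad\int\varphi^2w\to\|\rho\|_2^2\int w. \tag{7}$$

This is clear for continuous $w$ with compact support, and extends by approximation in $L^1$.

If $[jh,(j+1)h]\subset\mathcal Y$ and $n$ is large, $U_j$ has variance $v\ge ck$ and fourth central moment at most $3v^2+4v$. Hölder's inequality gives

$$E|U_j|\ge\tfrac12E|U_j-EU_j|\ge c\sqrt k. \tag{8}$$

*Step 3: a bound linear in the loads.* For a fixed $u\in(0,1]$ define

$$\sigma(y)^2=1+\lambda+\lambda u^2\|\rho\|_2^2\chi(y)^2,\qquad v_a=\frac1{\sigma(Y_a)},\qquad v_b=\lambda\,\frac{1+u\chi(Y_b)\varphi(Y_b)}{\sigma(Y_b)},$$

$$S=n_A^{-1/2}\Big(\sum_bK_b\xi_b-\sum_a\xi_a\Big),\qquad S^\circ=n_A^{-1/2}\Big(\sum_bv_b\xi_b-\sum_av_a\xi_a\Big).$$

By (7) and the law of large numbers, the conditional covariance of $S^\circ$ tends to $\Gamma$ in probability. Therefore $E_XV(S^\circ)\to0$ and $H_n:=E_X\nabla V(S^\circ)\to H$ in probability.

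Averaged over the draws, $\sqrt{n_A}(\widetilde F-F_A)(t)$ equals $\beta+S$, where $\beta$ depends only on the covariates. Apply Jensen's inequality, and then pair $\beta+S$ with the centred vector $V(S^\circ)-E_XV(S^\circ)$. This gives

$$\sqrt{n_A}\,E_X\sup_z|\widetilde F-F_A|\ge E_X|\beta+S|\ge\frac{E_X\langle S,V(S^\circ)\rangle}{1+\|E_XV(S^\circ)\|_1}.$$

Expand $V$ around the sum $S^\circ$ with record $i$ removed. Uniformly in $i$ and in the covariates,

$$E_X\langle\xi_i,V(S^\circ)\rangle=\pm n_A^{-1/2}v_i\operatorname{tr}(H_n\Sigma(Y_i))+O(n^{-1}),$$

with the plus sign for donors and the minus sign for recipients. Since $K_b\ge0$ and $\sum_bK_b=n_A$, the remainders contribute $O(n^{-1/2})$ in total. By bounded convergence,

$$\sqrt{n_A}M_n\ge E\,\frac1{n_A}\Big(\sum_av_a\gamma(Y_a)+\sum_bK_bv_b\gamma(Y_b)\Big)-o(1). \tag{9}$$

*Step 4: use of the conditional noise.* Let $\Delta_a=Y_{b(a)}-Y_a$. Lemma 1(ii) gives

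$$E\,\frac1{n_A}\sum_a\Big(\big|E[\Delta_a|\mathbf x^A]\big|+E[\Delta_a^2|\mathbf x^A]\Big)\le CN_n. \tag{10}$$

In particular the displacements tend to zero. The functions $\gamma/\sigma$ and $g/\sigma$ are uniformly continuous, so the right side of (9) equals

$$(1+\lambda)E\frac{\gamma(Y)}{\sigma(Y)}+\lambda u\,E\,\frac1{n_A}\sum_a\frac{g(Y_a)}{\sigma(Y_a)}\,\varphi(Y_a+\Delta_a)+o(1).$$

The first term is at least $\sqrt{1+\lambda}\,\kappa'(1-u^2/2)$.

For the second, recall that $\varphi$ is fixed given $\mathbf x^A$, with $|\varphi'|\le C/h$ and $|\varphi''|\le C/h^2$. By (6), (10) and Taylor's formula, deleting $\Delta_a$ changes the expectation by at most $CN_n/h^2\le CR/k^2+o(1)$. After the deletion, the expectation is

$$\frac1{n_A}\sum_j\frac{g(jh)}{\sigma(jh)}\,E|U_j|+o(1)\ge ck^{-1/2}-o(1),$$

by (6), (8) and $n_Ah=\lambda_nk$. Thus

$$\liminf\sqrt{n_A}M_n\ge\sqrt{1+\lambda}\,\kappa'+u\big(ck^{-1/2}-CRk^{-2}-Cu\big). \tag{11}$$

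Take $k$ to be a large constant multiple of $R^{2/3}$, and $u$ a small constant multiple of $k^{-1/2}$. The last term of (11) is then at least $cR^{-2/3}$. Finally, let $\kappa'\to\kappa$. ∎

The proof applies along subsequences. Hence, under (A) and (B), a covariate hot deck with $\sqrt{n_A}M_n\to\kappa_*$ must have $N_n/N_n^{\rm dist}\to\infty$.

### 4.2 Sharpness of the exponent

**Proposition 4** *Assume (A). For all sufficiently large $R$ there is a covariate hot deck with*

$$\limsup n^2N_n\le R,\qquad\limsup\sqrt{n_A}\,M_n\le\kappa_*+CR^{-2/3}.$$

**Proof** *Step 1: selection probabilities.* Fix a large $k$, and divide $[0,1]$ into intervals $I_j$ of length $h=1/\lfloor n/k\rfloor$. Let $\mu_j$ be the counting measure of the recipients in $I_j$. Let $\nu_j$ be $\lambda_n$ times the counting measure of the donors in $I_j$, and $\omega_j$ the uniform distribution on those donors. Put

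$$d_j=\sup_s|(\mu_j-\nu_j)(-\infty,s]|.$$

Call $I_j$ *good* if each of $I_{j-3},I_j,I_{j+3}$ contains between $c_0k$ and $C_0k$ donors, and $5d_j\le\lambda_nc_0k$. Here $c_0=\frac12\min p$ and $C_0=2\max p$. The measures $\mu_j$ and $\nu_j$ have the same expectation. By the inequalities of Bernstein and of Dvoretzky, Kiefer and Wolfowitz, $Ed_j^2\le Ck$, and each interval other than the six outermost is bad with probability at most $Ce^{-ck}$.

For a good interval define

$$\tau_j=\nu_j-5d_j\omega_j+\alpha_-\omega_{j-3}+\alpha_+\omega_{j+3},$$

where $\alpha_\pm$ are chosen so that $\tau_j$ and $\mu_j$ have the same mass and first moment.

Place the origin at the centre of $I_j$. Then $\alpha_-+\alpha_+\in[4d_j,6d_j]$, and the last two terms must have first moment at most $4hd_j$ in absolute value. The means of $\omega_{j\pm3}$ lie on opposite sides of the origin, at distance at least $5h/2$. Hence $\alpha_\pm\ge0$, and $\tau_j$ is a nonnegative measure.

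For $s\in I_j$,

$$\int|x-s|\,d(\tau_j-\mu_j)\ge2h\cdot4d_j-5hd_j-2hd_j\ge0.$$

For $s\notin I_j$ the integral is also nonnegative, because $\int|x-s|\,d\mu_j=|\int(x-s)\,d\tau_j|$. So $\mu_j$ precedes $\tau_j$ in the convex order.

By Strassen's theorem [14], two measures in convex order are linked by a mean-preserving Markov kernel. Use this kernel as $\pi_{ab}$ for the recipients of $I_j$. Every displacement has mean zero, and their second moments add up to

$$\int x^2\,d(\tau_j-\mu_j)\le Ch^2d_j.$$

A recipient in a bad interval takes the adjacent donor on its left or on its right, with the probabilities that make the mean displacement zero. If it has no donor on one side, it takes the nearest donor. Even applied to all recipients, these rules contribute only $O(n^{-2})$ to the expected average of $|ED|+ED^2$.

Lemma 1(i), applied given all the covariates, now yields

$$N_n\le E\,\frac1{n_A}\sum_a\sup_z\Big|\sum_b\pi_{ab}F(z|X_b)-F(z|X_a)\Big|\le Ck^{3/2}n^{-2}. \tag{12}$$

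*Step 2: balanced draws.* Regard $\pi$ as a flow. One unit leaves each recipient and passes to the donors. It then follows a path through the donors, in increasing order of $Z_b$, to a sink.

By the integrality of flow polytopes [13], this flow is a mixture of integer flows in which every edge value is rounded up or down. Drawing from the mixture preserves the $\pi_{ab}$ and ensures

$$\sup_z\Big|n_A\widetilde F(z)-\sum_bK_bI(Z_b\le z)\Big|\le1. \tag{13}$$

*Step 3: the marginal noise.* Write $K_b=W_b+K'_b$, where the two terms come from the recipients of good and bad intervals, respectively.

The sum $\sum_bK_b'^2$ is at most the sum, over recipients in bad intervals, of the number of recipients in their own gap between donors and the two adjacent gaps. These numbers have bounded second moments. The Cauchy–Schwarz inequality gives $E\sum_bK_b'^2\le Cne^{-ck}+o(n)$. By (3), (12) and (13),

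$$\sqrt{n_A}M_n\le n_A^{-1/2}E\sup_z\Big|\sum_bW_b\xi_b(z)-\sum_a\xi_a(z)\Big|+Ce^{-ck}+o(1). \tag{14}$$

We have $0\le W_b\le Ck$. The expectation of a seminorm of a sum of independent centred terms is nondecreasing in each nonnegative weight, since it is convex in that weight and minimal at zero. So the expected oscillation of the process in (14) between grid points is at most $Ck$ times that of the unweighted processes. By asymptotic equicontinuity, it suffices to bound the expected maximum on each fixed grid.

Use the identity $W_b^2=2\lambda_nW_b-\lambda_n^2+(W_b-\lambda_n)^2$. Displacements from good intervals are at most $4h$, so

$$n_A^{-1}\sum_bW_b\Sigma(X_b)\preceq\Gamma+o_P(1).$$

Let $x_j$ be the centre of $I_j$, and put $\zeta_j=\sum_{X_b\in I_j}(W_b-\lambda_n)^2$. The conditional covariance on the grid is then at most

$$(1+\lambda)\Gamma+\frac1{n_A}\sum_j\zeta_j\Sigma(x_j)+o_P(1). \tag{15}$$

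On a good interval, $\zeta_j\le C(d_{j-3}^2+d_j^2+d_{j+3}^2)/k$. On a bad one, $\zeta_j$ is at most $Ck^2$ plus a constant times its number of donors. Thus $E\zeta_j\le C$, except for the six outermost intervals.

Changing one record alters $\sum_j\zeta_j\Sigma(x_j)$ by at most a constant depending on $k$. By the Efron–Stein inequality, the middle term of (15) is within $o_P(1)$ of its mean. This mean is at most $(C/k)\Gamma+o(1)$, because $p$ is bounded below. Hence

$$\limsup\sqrt{n_A}M_n\le\kappa\sqrt{1+\lambda+C/k}+Ce^{-ck}\le\kappa_*+C/k.$$

In view of (12), take $k$ to be a small constant multiple of $R^{2/3}$. ∎

## 5 Evaluation of the matching noise for tilted distance hot deck

We write $\widetilde O$ for a bound up to a power of $\log n$. An event is *almost certain* if its complement has probability $O(n^{-s})$ for every $s$.

**Proposition 5** *Assume (A). The procedure of Section 2.3 differs from distance hot deck in at most $n^{3/4}$ records, and satisfies*

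$$N_n=N_n^{\rm dist}+\widetilde O(n^{-9/4}). \tag{16}$$

*Almost certainly, and uniformly in $z$,*

$$\widetilde F(z)-F_A(z)=\frac1n\sum_b\xi_b(z)-\frac1{n_A}\sum_a\xi_a(z)+\widetilde O(n^{-9/16}). \tag{17}$$

*Moreover, $\sqrt{n_A}M_n(P')\to\kappa_*$ uniformly over $P'\in\mathcal U_n(r)$, for every $r$.*

**Proof** Only the $q^6\le n^{3/4}$ pivots can be changed. Cells have length $h=q^{-6}$, and $n\asymp q^8$.

*Step 1: the covariates.* By Bernstein's inequality and a union bound, the following hold almost certainly.

- The procedure does not stop at its first step.
- Each recipient is within $\widetilde O(1/n)$ of a donor, and every interval of length $1/n$ contains $\widetilde O(1)$ records. Hence $K_b=\widetilde O(1)$.
- Each cell contains a number of order $q^2$ of records of each file.
- Let $u\in[0,1]$ denote relative position in a cell. In every cell, the Gram matrix of $(1,u,u^2)$ over the unreserved donors has eigenvalues of order $q^2$, and $\sum_au_a^r-\lambda_n\sum_bu_b^r=\widetilde O(q)$ for $r=0,1,2$.

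Condition on such covariates. Moving a recipient to its nearest donor changes $u$ by $\widetilde O(q^{-2})$. Only $\widetilde O(1)$ recipients per cell cross an endpoint or use a reserved donor. Hence $\sum_b(K_b-\lambda_n)u_b^r=\widetilde O(q)$, the sum being over the unreserved donors of a cell.

It follows that $W_b=K_b-e_b$ equals $\lambda_n+\widetilde O(1/q)$ for unreserved donors. For the $2q^6$ reserved donors it is $\widetilde O(1)$. Therefore

$$e_b=\widetilde O(1),\qquad\sum_b(W_b-\lambda_n)^2=\widetilde O(q^6). \tag{18}$$

In each cell the residuals are orthogonal to quadratic polynomials. By (A), in each stratum and for every $|g|\le1$,

$$\Big|\sum_be_b\,E[g(Z_b)|X_b]\Big|\le Lh^3\sum_b|e_b|=\widetilde O(q^{-11}). \tag{19}$$

In particular, $\sum_jT_j=\sum_be_b=0$ by orthogonality to constants.

*Step 2: the size of the tilts.* The bounds in this step and the next hold almost certainly, by the inequalities of Hoeffding and Bernstein. To make a bound for a weighted sum of indicators uniform in $z$, treat positive and negative weights separately. Then use polynomially many points, between which the expected sum grows by at most one.

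Fix a stratum. Uniformly over intervals, the count of its $q^5$ values $Z'_a$ is within $\widetilde O(q^{5/2})$ of its expectation. Each $\mathcal B_j$ contains exactly $q^3$ of these values. So the conditional laws of the $Z'_a$ give $\mathcal B_j$ a total mass of $O(q^3)$.

Each cell has $O(q^2)$ donors, whose conditional laws are within $Lh$ of one another in total variation. Hence the conditional laws of all donors of the stratum give $\mathcal B_j$ a total mass of $O(q^5)$.

Now condition also on the reserved values. This fixes the $\mathcal B_j$, and the unreserved responses remain independent. By (18), (19) and Bernstein's inequality,

$$\max_j\sup_z\Big|\sum_be_bI(Z_b\in\mathcal B_j,\ Z_b\le z)\Big|=\widetilde O(q^{5/2}). \tag{20}$$

Thus $T_j/q^3=\widetilde O(q^{-1/2})$, and almost certainly no probability is truncated.

*Step 3: the marginal distribution.* Let $F'_j$ and $F''_j$ be the empirical d.f.s of the $Z'_a$ and the $Z''_a$ in group $j$. Without truncation, the mean of $n_A\widetilde F(z)$ given the data is

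$$\sum_bK_bI(Z_b\le z)+\frac12\sum_{\text{pivots}}\{I(Z''_a\le z)-I(Z'_a\le z)\}+\sum_{\text{strata}}\sum_jT_j\{F''_j(z)-F'_j(z)\}. \tag{21}$$

The draws deviate from this mean by $\widetilde O(q^3)$. The middle term of (21) has expectation $O(q^6h)=O(1)$, so it too is $\widetilde O(q^3)$.

Consider one stratum. If $z\in\mathcal B_r$, then $F'_j(z)=1$ for $j<r$ and $F'_j(z)=0$ for $j>r$. By (20),

$$\sum_jT_jF'_j(z)=\sum_be_bI(Z_b\le z)+\widetilde O(q^{5/2}).$$

Given the $Z'_a$, the groups are fixed and the $Z''_a$ are independent. So every $F''_j$ is uniformly within $L/q+\widetilde O(q^{-3/2})$ of the conditional d.f. at the centre of the stratum. Since $\sum_jT_j=0$,

$$\sum_jT_jF''_j(z)=\sum_be_bg_z(Z_b),\qquad g_z=\sum_j\{F''_j(z)-F''_1(z)\}I_{\mathcal B_j}=O(1/q).$$

The functions $g_z$ depend only on the reserved values, and at most $q^5+1$ of them are distinct. The stratum has $O(q^7)$ donors. Hoeffding's inequality and (19) bound the last sum by $\widetilde O(q^{5/2})$.

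Adding over the $q$ strata gives

$$n_A\widetilde F(z)=\sum_bW_bI(Z_b\le z)+\widetilde O(q^{7/2}).$$

By Step 1 and (19),

$$\sum_bW_bF(z|X_b)-\sum_aF(z|X_a)=\widetilde O(1).$$

By (18) and Hoeffding's inequality, $\sum_b(W_b-\lambda_n)\xi_b(z)=\widetilde O(q^3)$. Subtracting $n_AF_A(z)$ and dividing by $n_A$ proves (17).

For $P'\in\mathcal U_n(r)$, the likelihood ratio of the two complete files has a bounded second moment under $P$. So (17), with $\xi$ still defined by $P$, remains almost certain under $P'$. The two averages in (17) have the same mean under $P'$, which cancels, and the covariance of $\xi$ converges uniformly to that of $G$.

By the uniform Donsker property, $\sqrt{n_A}$ times the difference of the averages converges to $\sqrt{1+\lambda}\,G$. Its supremum norm has a bounded second moment, so its expectation converges as well. This gives the last assertion.

*Step 4: the conditional distribution.* Compare the procedure with the one in which each pivot chooses between its two donors by a fair coin.

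Condition on covariates as in Step 1, and on the reserved values. Let $\overline T_j$ be the conditional mean of $T_j$. Ignoring truncation, the two laws of a pivot in group $j$ differ in total variation by at most $|\overline T_j|/q^3$. The sum over the pivots of a stratum is $\sum_j|\overline T_j|$. This is $\widetilde O(q^{-11})$, by (19) with

$$g=\sum_j\operatorname{sign}(\overline T_j)I_{\mathcal B_j}.$$

The $T_j$ are polynomially bounded. Truncation and exceptional covariates therefore contribute $O(n^{-s})$ in expectation, for every $s$. Summing over strata and dividing by $n_A$, the conditional noises of the two procedures differ by $\widetilde O(q^{-18})=\widetilde O(n^{-9/4})$.

It remains to compare the fair coin with distance hot deck. The pivots are determined by $\mathbf x^A$, and lie at distance at least $h/3$ from $0$ and $1$. By Lemma 1(iii), each has noise $O(n^{-2})$ under either procedure. They form a fraction $O(n^{-1/4})$ of the recipients, and (16) follows. ∎

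## 6 Comparison with the simulation study

The four regression functions of [7], with normal errors, satisfy (B) when restricted to a compact interval. The normal covariate used there is covered by Propositions 1 and 2, but not by (A). All our results are asymptotic. The tuning in Section 2.3 was chosen to keep the proof short, and no claim is made about its performance at the sample sizes of [7].

Those sample sizes correspond to $\lambda$ between $1/4$ and $5/8$. For any $\lambda<1$, under (A), Propositions 2 and 5 show that tilted distance hot deck has asymptotically smaller marginal noise than every procedure of Section 2.2. This includes independent draws from the true conditional distribution. The limiting ratio is at most $\sqrt{(1+\lambda)/2}$, about $0.79$ at $\lambda=1/4$.

By Proposition 1, no further gain is possible locally uniformly in the nonparametric model. That proposition does not exclude gains for procedures that rely on the independence of the errors.

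In conclusion, under (A) and (B) the two criteria conflict for every hot deck whose selection probabilities depend only on the covariates, and the price has exact order $R^{-2/3}$. Letting the donors' responses influence a vanishing fraction of the matches removes the conflict. The resulting hot deck attains the minimax marginal constant, and its conditional noise is asymptotically equal to that of distance hot deck.
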